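\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\title{Bayesian Last Layer under Matrix-Variate Heteroscedasticity:\\ a Characterization of Exact Inference with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the multivariate Gaussian regression models, locally Lipschitz on a connected open set of inputs, whose exact posterior can be stored in a continuous summary of fixed dimension. They are the last layer models in which the determinant of the noise covariance is, up to a constant factor, one of finitely many functions of the input. There is only one such function if the model depends continuously on a connected parameter set. The rest of the covariance can be learned: models with a quartic log-likelihood approximate, on compact sets, every continuous mean and covariance with the prescribed determinant. If the log-likelihood is a concave polynomial in unconstrained weights, as Gaussian conjugacy requires, the weights reach at most $p(p-1)/2$ of the $p(p+1)/2$ dimensions of a $p\times p$ covariance, and this bound is sharp. We also treat non-Gaussian noise with unknown location and scale, and give an existence criterion for analytic exponential families.
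\end{abstract}

\noindent\textbf{Keywords:} Bayesian Last Layer, Multivariate regression, Heteroscedasticity, Conjugate prior, Sufficient statistic, Uncertainty quantification.

\tableofcontents

\section{Introduction}

This paper concerns the regression model
\begin{equation}\label{eq:model}
 y=\mu_\theta(x)+V_\theta(x)^{1/2}\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_p),
\end{equation}
where an unknown parameter $\theta$ controls both the mean and the noise covariance of the output $y\in\R^p$ at the input $x$. The multivariate Bayesian Last Layer (BLL) of \citet{wang} is the special case
\begin{equation}\label{eq:bll}
 \mu_\theta(x)=A\phi(x),\qquad V_\theta(x)=\sigma^2(x)V,\qquad \theta=(A,V),
\end{equation}
with deterministic networks $\phi$ and $\sigma$. Its posterior is exact, and is stored in a few matrices whose size does not depend on the number $N$ of observations. In return, the posterior says nothing about how the noise changes with $x$. The first open problem listed by \citet{wang} is to bring a general matrix $V(x)$ into this framework.

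When $V(x)$ is treated as known, the posterior of $A$ is still Gaussian and only its Kronecker structure is lost. The difficulty is to infer $V(x)$. We determine how much of $V(x)$ can be inferred, over all architectures and parameterizations, while the posterior remains exact and of fixed size.

\subsection{Backgrounds and Related Works}

\subsubsection*{Heteroscedastic last layers}
\citet{vbll} train a BLL by variational inference, and \citet{hvbll} extend this approximation to input-dependent noise. Other recent methods fit a variance head after training \citep{jordahn}, or perform exact inference conditionally on a predicted covariance \citep{hossain}. In longitudinal data analysis, \citet{pourahmadi} models the entries of a unit triangular Cholesky factor by linear regressions, and \citet{daniels} give conditionally conjugate priors for them. These works propose particular models, and do not ask what the best exact model could achieve.

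\subsubsection*{Sufficiency and conjugacy}
Under regularity conditions, only exponential families have sufficient statistics of fixed dimension \citep{darmois,koopman,pitman,dynkin,bnp}. They are also the natural domain of conjugate inference \citep{dy,orbanz}. In regression, the statistic has to summarize the inputs as well as the outputs. \citet{huggins} point out that generalized linear models rarely admit such a statistic, and approximate the log-likelihood by a polynomial. The classical theorem gives the form $\exp(\eta(\theta)^\top T(x,y))$ for the likelihood. It does not say which functions of this form can be normalized in $y$ for every $x$ and $\theta$ at once. That is the question studied here.

\subsection{Contributions}

We call $|V(x)|$ the \emph{volume} of the noise, where $|\cdot|$ is the determinant, and $V(x)/|V(x)|^{1/p}$ its \emph{shape}. The inputs range over a connected open set, on which the model is locally Lipschitz.

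Section~\ref{sec:memory} gives a necessary and sufficient condition for \eqref{eq:model} to have a continuous sufficient summary of fixed dimension (Theorem~\ref{thm:char}). The mean and the covariance must be linear in finitely many features, and the volume must be proportional to one of finitely many known functions. Every other model needs at least $N$ numbers to store $N$ observations. In particular, no continuous model on a connected parameter set can make the scale $\sigma(x)$ of \eqref{eq:bll} uncertain, beyond a constant factor, and keep a finite memory.

Section~\ref{sec:shape} shows that the entire shape can be learned with finite memory, and computes the exact approximation error caused by a wrong volume (Theorem~\ref{thm:shape}). The log-likelihood of this construction is quartic and is not concave. This is unavoidable among log-likelihoods that are polynomial in unconstrained weights: the concave ones reach at most $p(p-1)/2$ dimensions (Theorem~\ref{thm:concave}). Table~\ref{tab:summary} collects these results.

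Section~\ref{sec:ext} shows that the obstruction on the volume persists for every positive locally Lipschitz noise density, if location and scale are unknown at some input (Theorem~\ref{thm:noise}). It also characterizes the analytic exponential families that support finite-memory regression with more parameters than the family itself (Theorem~\ref{thm:general}).

To our knowledge these five theorems are new. The proofs are in Appendix~\ref{app:proofs}.

\begin{table}[ht]
\centering
\caption{Largest number of dimensions of $V(x)$ whose dependence on $x$ can be inferred, for connected models in the sense of Section~\ref{sec:memory}.}\label{tab:summary}
\begin{tabular}{lcc}
\toprule
\bfseries Class of models & \bfseries Dimensions & \bfseries Memory\\
\midrule
Model \eqref{eq:bll} & $0$ & finite\\
Concave polynomial log-likelihood on $\R^m$ & $p(p-1)/2$ & finite\\
All finite-memory models & $p(p+1)/2-1$ & finite\\
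Models with uncertain volume profile & $p(p+1)/2$ & at least $N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Bayesian Regression with Finite Memory}\label{sec:memory}

Let $\X$ be a connected open subset of a Euclidean space and let $\Theta$ be any set. We assume that $\mu_\theta(x)$ and $V_\theta(x)\succ0$ are locally Lipschitz in $x\in\X$ for every $\theta\in\Theta$. We write $\ell_\theta(x,y)$ for the log-density of \eqref{eq:model}. The model is \emph{connected} if $\Theta$ is a connected topological space and $\theta\mapsto(\mu_\theta(x),V_\theta(x))$ is continuous for every $x$. This covers networks with ReLU or smooth activations, with any subset of their weights as $\theta$.

A scalar, vector or matrix valued function $F$ on $\Theta\times\X$ has \emph{finite rank} if the functions $F(\theta,\cdot)$ span a finite-dimensional space. Equivalently,
\[
 F(\theta,x)=\sum_{j=1}^d a_j(\theta)\phi_j(x)
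\]
for some scalar features $\phi_j$. Thus $F$ is a linear last layer, whose coefficients may be constrained. Sums and products of finite-rank functions have finite rank. The \emph{volume profile} of $\theta$ is the function $x\mapsto|V_\theta(x)|$, taken up to a positive constant factor.

\subsection{Memory and Rank}

A \emph{summary} is a continuous map $S:(\X\times\R^p)^N\to\R^k$. It is \emph{exact} if any two datasets with the same summary have likelihoods that are proportional as functions of $\theta$. Let $k(N)$ be the least dimension of an exact summary. The model has \emph{finite memory} if $k(N)$ is bounded.

An exact summary determines the posterior for every prior. Conversely, if the model is continuous in $\theta$, a summary that determines the posterior for one prior of full support is exact. Hence a finite-dimensional conjugate family that contains such a prior and has a continuous update rule implies finite memory.

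Fix $\theta_0\in\Theta$. Let $r\le\infty$ be the dimension, modulo constants, of the space spanned by the functions $\ell_\theta-\ell_{\theta_0}$ of $(x,y)$. The following is a variant of the classical results of \citet{dynkin} and \citet{bnp}.

\begin{proposition}[Memory and rank]\label{prop:rank}
We have $\min(N,r)\le k(N)\le r$. Moreover, if $r>k$, there are $\delta>0$ and $\theta_1,\dots,\theta_{k+1}$ with the following property. For every $N>k$ and every summary of dimension $k$, there are two datasets with the same summary whose log-likelihood ratios between some $\theta_j$ and $\theta_0$ differ by at least $\delta N$.
\end{proposition}

When $r=\infty$, summaries of fixed dimension therefore cannot even recover the log-likelihood ratios with a worst-case error $o(N)$.

\subsection{Characterization of Finite-Memory Models}

\begin{theorem}[Finite-memory regression]\label{thm:char}
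For the model \eqref{eq:model}, under the assumptions above, the following are equivalent:
\begin{enumerate}
\item[(i)] The model has finite memory.
\item[(ii)] The functions $\mu_\theta(x)$, $V_\theta(x)$ and $V_\theta(x)^{-1}$ have finite rank.
\item[(iii)] The functions $\mu_\theta(x)$ and $V_\theta(x)$ have finite rank, and only finitely many volume profiles occur.
\end{enumerate}
If these conditions fail, then $k(N)\ge N$ for every $N$. If they hold and the model is connected, there are positive functions $a$ and $\sigma$ such that
\begin{equation}\label{eq:factor}
 |V_\theta(x)|=a(\theta)\,\sigma^{2p}(x).
\end{equation}
\end{theorem}

The entropy of the noise is $\frac12\ln|V_\theta(x)|$ up to a constant. By \eqref{eq:factor}, the difference in entropy between two inputs is fixed before any data are seen. Its posterior is a point mass, whatever the prior and the observations. In a model that is not connected, the data can only choose within a finite ensemble of profiles.

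\begin{corollary}[Scalar and diagonal noise]\label{cor:diag}
Consider a connected model with finite memory.
\begin{enumerate}
\item If $V_\theta(x)=s_\theta(x)V(\theta)$ with $s_\theta(x)$ scalar, as is always the case for $p=1$, then the model is a submodel of \eqref{eq:bll} for some fixed $\phi$ and $\sigma$.
\item If $V_\theta(x)$ is always diagonal, then its $j$-th diagonal entry has the form $a_j(\theta)\sigma_j^2(x)$.
\end{enumerate}
\end{corollary}

The model of \citet{wang} is thus the most general one with scalar heteroscedasticity. Passing to a diagonal covariance does not let the posterior learn any dependence on $x$ either. The construction of Section~\ref{sec:shape} needs the off-diagonal entries.

\begin{remark}
The connectedness of $\X$ cannot be dropped. With finitely many separated groups of inputs, one Inverse Wishart covariance per group gives a conjugate model.
\end{remark}

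\paragraph*{Decomposition of uncertainties}
By Theorem~\ref{thm:char}, every finite-memory model can be written as $\mu_\theta(x)=A(\theta)\phi(x)$ and $V_\theta(x)=\sum_jB_j(\theta)\phi_j(x)$. When the posterior moments given the data $\mathcal D$ exist,
\[
 \operatorname{Var}[y\mid x,\mathcal D]
 =\underbrace{\sum_j\mathbb E[B_j\mid\mathcal D]\,\phi_j(x)}_{\text{Aleatoric}}
 +\underbrace{\operatorname{Var}[A\phi(x)\mid\mathcal D]}_{\text{Epistemic}} .
\]
Once finitely many posterior moments are known, both terms follow from one evaluation of $\phi$. Finite memory therefore implies the single-pass property of the BLL.

\section{Learning the Shape of the Covariance}\label{sec:shape}

\subsection{A Quartic BLL Model}

Let $p\ge2$. Fix a scale $\sigma(x)>0$ and features $\phi(x)\in\R^d$ that include the constant $1$, both locally Lipschitz. Let $\Lambda=\operatorname{diag}(\kappa,1,\dots,1,\kappa^{-1})$ for a constant $\kappa>0$. Let $U(x)$ be upper triangular and $L(x)$ lower bidiagonal, both with unit diagonal. Each of their free entries is a linear function of $\phi(x)$ with its own unknown weights. The model is
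\begin{equation}\label{eq:quartic}
 W(x)\,y=A\phi(x)+\tau^{-1/2}\sigma(x)\varepsilon,\qquad W(x)=L(x)U(x)\Lambda,
\end{equation}
where $\theta$ consists of $A$, the weights of $L$ and $U$, and a scalar $\tau>0$. Composing triangular maps to keep the Jacobian equal to one is a familiar device in normalizing flows \citep{nice}.

To measure what the model can learn, let the data have continuous mean $\mu_*$ and covariance $V_*\succ0$. Let the law $\nu$ of the inputs have compact support in $\X$. Define
\[
 R(\theta)=\int\KL\big(\mathcal N(\mu_*,V_*)\,\|\,\mathcal N(\mu_\theta,V_\theta)\big)\,d\nu
\]
and
\[
 R_\sigma=\frac p2\left(\ln\int\rho\,d\nu-\int\ln\rho\,d\nu\right),\qquad \rho(x)=\frac{|V_*(x)|^{1/p}}{\sigma^2(x)}.
\]
The number $R_\sigma$ vanishes exactly when $\rho$ is constant on the support of $\nu$.

\begin{theorem}[Learning the shape]\label{thm:shape}
The following statements hold.
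\begin{enumerate}
\item The model \eqref{eq:quartic} has finite memory. An exact summary is $\sum_i\sigma^{-2}(x_i)\psi_i\psi_i^\top$, where $\psi_i$ stacks $\phi(x_i)$ and $\phi(x_i)\otimes\phi(x_i)\otimes y_i$.
\item Every model satisfying \eqref{eq:factor} has $R(\theta)\ge R_\sigma$ for all $\theta$.
\item For every $\delta>0$ there are $\kappa$ and $\phi$ such that \eqref{eq:quartic} has $\inf_\theta R(\theta)<R_\sigma+\delta$. The features can be taken from any locally Lipschitz dictionary whose span is dense in the continuous functions on the support of $\nu$.
\item With these $\kappa$ and $\phi$, i.i.d.\ data, and any prior of full support, the average Kullback--Leibler risk of the first $N$ posterior predictives is below $R_\sigma+\delta$ for all large $N$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:char}, this shows that $R_\sigma$ is exactly the infimum of the approximation error over all connected finite-memory models with volume profile $\sigma^{2p}$. One deterministic scalar network is thus both necessary and sufficient. The rest of the mean and covariance can be left to the posterior.

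\paragraph*{Conditional conjugacy}
The residual $Wy-A\phi$ is affine in $(U,A)$ for fixed $L$, and affine in $(L,A)$ for fixed $U$. Under a Normal--Gamma prior, both conditional posteriors are Normal--Gamma and can be computed from the summary. The cost of a Gibbs sweep does not depend on $N$.

\subsection{Closed-Form Posteriors and Concavity}

Setting $L=\Lambda=I_p$ in \eqref{eq:quartic} gives a Cholesky regression in the manner of \citet{pourahmadi}. Its $j$-th row is a linear regression of $y_j$ on $(1,y_{j+1},\dots,y_p)\otimes\phi(x)$, so the evidence, the posterior and the predictive density have the usual closed forms. This submodel misses $p-1$ dimensions of the shape. The next result shows that no other model with Gaussian posteriors does better, and that the obstacle is concavity.

\begin{theorem}[Concave polynomial models]\label{thm:concave}
Let $\Theta=\R^m$ and fix an input $x$. Suppose that $\ell_\theta(x,y)$ is a concave polynomial in $\theta$ for every $y$. Then, whatever $m$ and the degree,
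\[
 \dim\{V_\theta(x):\theta\in\R^m\}\le\frac{p(p-1)}2 .
\]
Concavity is automatic for polynomials of degree less than four. The bound is attained by \eqref{eq:quartic} with $L=\Lambda=I_p$ and $\tau$ fixed.
\end{theorem}

The set in the theorem is semialgebraic, so its dimension is well defined. If the model is continuous in $\theta$ and a nondegenerate Gaussian prior always gives a Gaussian posterior, then $\ell_\theta$ is quadratic and the theorem applies. It also applies to the weights of a hierarchical model, conditionally on global parameters such as $\tau$ or $V$. Finally, it shows that the degree four of \eqref{eq:quartic} is the least possible.

\begin{remark}
Concavity alone does not imply the bound. For $p=2$, the centered model with precision
$\sqrt{1+\theta_1^2+\theta_2^2}\,I_2+\left(\begin{smallmatrix}\theta_1&\theta_2\\ \theta_2&-\theta_1\end{smallmatrix}\right)$
has a concave log-likelihood and reaches every shape.
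\end{remark}

\section{Extension to Non-Gaussian Models}\label{sec:ext}

\subsection{General Noise Distributions}

Consider
\begin{equation}\label{eq:noise}
 y=\mu_\theta(x)+B_\theta(x)\varepsilon,
\end{equation}
where $\varepsilon$ has a fixed positive and locally Lipschitz density $g$ on $\R^p$, and $B_\theta(x)$ is invertible. We assume that $\Theta$ is connected, and that $\mu$ and $B$ are continuous in $\theta$ and locally Lipschitz in $x$. We say that location and scale are \emph{free at $x_*$} if the values of $(\mu_\theta(x_*),B_\theta(x_*))$ include all pairs $(\mu,sB_0)$, for some fixed $B_0$ and all $(\mu,s)$ in a nonempty open subset of $\R^p\times(0,\infty)$.

\begin{theorem}[General noise]\label{thm:noise}
Suppose that \eqref{eq:noise} has finite memory and that location and scale are free at some input. Then $\ln g$ is a polynomial, and $|\det B_\theta(x)|=a(\theta)b(x)$ for some positive functions $a$ and $b$.
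\end{theorem}

Conversely, \eqref{eq:quartic} has finite memory whenever $\ln g$ is a polynomial, since its log-likelihood is then a polynomial in the weights and $\tau^{1/2}$, plus $\frac p2\ln\tau$.

\subsection{Exponential Families}

We now ask which families of output distributions support finite-memory regression at all. Let
\[
 g_\xi(y)=\exp\big(z(\xi)^\top t(y)\big),\qquad \xi\in\Xi,
\]
be probability densities with respect to a fixed measure. Here $\Xi\subset\R^n$ is open, $z:\Xi\to\R^k$ is a real analytic immersion, and the components of $t$ are linearly independent. The log-normalizer is included in $z$. A \emph{polynomial curve} through $\xi$ is a nonconstant holomorphic germ $c:(\C,0)\to(\C^n,\xi)$ such that $z(c(s))$ is a polynomial in $s$.

An \emph{analytic model} draws $y$ from $g_{f(\theta,x)}$, where $f:\Theta\times\X\to\Xi$ is real analytic and $\Theta$, $\X$ are connected open subsets of Euclidean spaces. Its \emph{dimension} is the largest rank of the maps $\theta\mapsto(f(\theta,x_1),\dots,f(\theta,x_j))$ over all finite sets of inputs. It is \emph{full} if rank $n$ is reached with a single input. The model $f(\theta,x)=\theta$, which ignores the input, is full and has dimension $n$. In this subsection, summaries need only be continuous in the inputs.

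\begin{theorem}[Existence of finite-memory regression]\label{thm:general}
The following are equivalent:
\begin{enumerate}
\item[(a)] Some full analytic model with finite memory has dimension greater than $n$.
\item[(b)] A polynomial curve passes through every point of a nonempty open subset of $\Xi$.
\item[(c)] There are full analytic models with finite memory and arbitrarily large dimension.
\end{enumerate}
\end{theorem}

In the Gaussian family, translations of the mean and shears of the precision are polynomial curves. The family $\mathcal N(0,1/\xi)$ has none, because a nonconstant function and its logarithm cannot both be polynomials.

Complex curves are needed in the criterion. Take the von Mises--Fisher family of fixed concentration on the unit sphere of $\R^{n+1}$, which has no real polynomial curve. For $n\ge2$ it has the complex lines $\xi+s(e_1+\mathrm ie_2)$, where $\xi,e_1,e_2$ are orthonormal. For $n=1$ it has no polynomial curve, since $(\xi_1+\mathrm i\xi_2)(\xi_1-\mathrm i\xi_2)=1$. So (c) holds for directions in space, while (a) fails for angles in the plane.

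\section{Discussion and Conclusion}

For connected models with exact posteriors of fixed size, the problem of matrix-variate heteroscedasticity has a sharp answer. Of the $p(p+1)/2$ dimensions of $V(x)$, a Gaussian posterior can handle $p(p-1)/2$. A further $p-1$ can be handled with finite memory, but by no concave polynomial log-likelihood. The last one, the volume profile, has to be supplied from outside, for instance by evidence maximization as in \citet{wang}.

The results have the following limitations.
\begin{itemize}
\item Finite memory concerns the storage of the posterior. We give no closed form for the evidence of \eqref{eq:quartic} and no mixing bound for its Gibbs sampler. Its summary has $O(p^2d^4)$ entries, and we have not tested it numerically.
\item The lower bounds concern continuous summaries and worst-case data. The constant $\delta$ of Proposition~\ref{prop:rank} depends on $k$, which leaves room for approximate summaries of slowly growing size, such as those of \citet{huggins}.
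\item We do not know whether the triangular model is, up to changes of coordinates, the only one attaining the bound of Theorem~\ref{thm:concave}.
\item Theorem~\ref{thm:general} decides whether some dependence on the input can be learned. For a general family, it does not identify all the learnable directions.
\end{itemize}

\appendix

\section{Some Real Algebraic Geometry}

We use the following standard facts. See \citet{bcr} for F1, \citet{borel} and \citet{mostow} for F2 and F3, and \citet{narasimhan} and \citet{bm} for F4 and F5.

\begin{itemize}
\item[F1.] The common zeros of any family of real polynomials form an algebraic set. It has finitely many connected components. Two points in one component are joined in it by a continuous semialgebraic path, which is analytic outside finitely many points. Images and compositions of semialgebraic maps are semialgebraic. A nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.
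\item[F2.] In an algebraic representation of a real linear algebraic group, every orbit is a semialgebraic, embedded analytic submanifold. The map from the group onto the orbit is an analytic submersion, and hence is open.
\item[F3.] A real linear algebraic group is a product $\mathbb U\mathbb L$ of algebraic subgroups, where $\mathbb U$ is unipotent and the algebraic representations of $\mathbb L$ are completely reducible. The group $\mathbb U$ is diffeomorphic to a vector space and has no nontrivial compact subgroup. Each of its algebraic representations is unit upper triangular in some basis.
\item[F4.] The ring of convergent power series at a point is local and Noetherian. If $\mathfrak m$ is its maximal ideal, every ideal $\mathfrak a$ satisfies $\mathfrak a=\bigcap_j(\mathfrak a+\mathfrak m^j)$, by Krull's intersection theorem.
\item[F5.] The common zeros of any family of real analytic functions on an open set form a countable union of analytic submanifolds. An infinite algebraic subset of a complex affine space is unbounded.
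\end{itemize}

\section{Proofs and Technical Details}\label{app:proofs}

\subsection{Proposition~\ref{prop:rank}}

\begin{proof}
If $r<\infty$, the sums over the data of $r$ basis functions form an exact summary. Hence $k(N)\le r$.

Suppose that $r>k$. Choose $\theta_1,\dots,\theta_{k+1}$ such that the components of $F=(\ell_{\theta_j}-\ell_{\theta_0})_{j\le k+1}$ are independent modulo constants. The map $F$ is locally Lipschitz on the connected open set $\X\times\R^p$. Its directional derivatives at points of differentiability span $\R^{k+1}$. Otherwise a nontrivial combination of its components would have zero gradient almost everywhere, and would be constant.

Choose points $w_i$ and directions $v_i$, $i\le k+1$, such that the vectors $DF(w_i)v_i$ are independent. The map $G(s)=\sum_iF(w_i+s_iv_i)$ has an invertible derivative at $s=0$. So there is $\delta'>0$ such that $\|G(s)-G(-s)\|_\infty\ge\delta'$ on a small sphere of $\R^{k+1}$ centered at $0$.

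For $N>k$, let the dataset $\mathcal D(s)$ contain $\lfloor N/(k+1)\rfloor$ copies of each $w_i+s_iv_i$, and fill the remaining places with a fixed observation. By the Borsuk--Ulam theorem, a summary of dimension $k$ takes the same value at $\mathcal D(s)$ and $\mathcal D(-s)$ for some $s$ on the sphere. This proves the second assertion with $\delta=\delta'/(2k+2)$, and the lower bound on $k(N)$ follows.
\end{proof}

\subsection{Theorem~\ref{thm:char}}

The main step is the next lemma. It is a transcendental counterpart of the theorem of \citet{rosenlicht} that a nowhere vanishing regular function on a product of irreducible complex varieties splits as a product. The idea is that, once the distribution at one input is fixed, the normalization constraints become polynomial equations in the coefficients of the model. A logarithm cannot vary along their solutions.

For an invertible affine map $\alpha$ of $\R^p$, let $J(\alpha)$ be the absolute value of its Jacobian.

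\begin{lemma}\label{lem:pin}
Let $q$ be a polynomial such that $e^q$ is a probability density on $\R^p$. Let $\alpha_{\theta,x}$ be invertible affine maps, continuous in $x$. Suppose that the coefficients of the polynomial
\[
 F(\theta,x)=q\circ\alpha_{\theta,x}+\ln J(\alpha_{\theta,x})
\]
have finite rank. Then, for each $x_0\in\X$, the set $\Theta$ splits into finitely many classes such that $J(\alpha_{\theta,x})/J(\alpha_{\theta',x})$ is constant for $x$ near $x_0$ whenever $\theta$ and $\theta'$ are in the same class. If $\Theta$ is connected and $\alpha_{\theta,x}$ is continuous in $\theta$, there is only one class.
\end{lemma}

\begin{proof}
\emph{Step 1: the manifold of log-densities.}
Suppose that $q\circ\alpha=q+c$ for a constant $c$. Integrating the exponential gives $J(\alpha)=e^{-c}$, so $\alpha$ preserves the law of a vector $\varepsilon$ with density $e^q$. Then $q(\varepsilon)$ and $q(\varepsilon)+c$ have the same law. Thus $c=0$ and $J(\alpha)=1$.

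Write a polynomial of degree at most $\deg q$ as $(z,c)$, where $c$ is its constant term and $z$ collects the other coefficients. Let $\mathcal O$ be the set of $z$-parts of the polynomials $q\circ\alpha$. It is an orbit of the affine group acting on polynomials modulo constants. By the previous paragraph, $u=J(\alpha)$ and $v=q(\alpha(0))$ depend only on $z\in\mathcal O$. By F1 and F2, they are analytic and semialgebraic functions on $\mathcal O$. The map $F$ takes its values in the analytic submanifold
\[
 \Gamma=\{(z,\,v(z)+\ln u(z)):z\in\mathcal O\}.
\]

\emph{Step 2: normalization at $x_0$.}
Replace $\alpha_{\theta,x}$ by $\alpha_{\theta,x}\circ\alpha_{\theta,x_0}^{-1}$. This applies to $F$ an affine map that depends only on $\theta$, so $F$ still has finite rank. The conclusion of the lemma is unaffected, and now $F(\theta,x_0)=q$ for all $\theta$.

Write $F(\theta,x)=a(\theta)T(x)$, where $a(\theta)$ is a matrix and the components of the vector $T$ are continuous and linearly independent. Then $a(\theta)$ is a linear function of finitely many values $F(\theta,x_i)$. In particular, it is continuous in $\theta$ if $\alpha$ is.

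\emph{Step 3: the admissible coefficients form an algebraic set.}
Let $h=0$ be analytic equations for $\Gamma$ in a neighborhood $\mathcal U$ of $q$, and put $t_0=T(x_0)$. Let $\mathfrak a$ be the ideal of convergent power series $f$ at $t_0$ such that $f(T(x))=0$ for all $x$ near $x_0$. Define
\[
 \mathcal A=\{a:\ at_0=q\text{ and the components of }t\mapsto h(at)\text{ belong to }\mathfrak a\}.
\]
This set contains every $a(\theta)$. By F4, membership in $\mathfrak a$ is a collection of linear conditions, each involving finitely many Taylor coefficients. When $at_0=q$ we have $h(at)=h(q+a(t-t_0))$, whose Taylor coefficients at $t_0$ are polynomials in $a$. Hence $\mathcal A$ is algebraic.

Put $\theta$ and $\theta'$ in the same class if $a(\theta)$ and $a(\theta')$ lie in the same connected component of $\mathcal A$. There are finitely many classes, and only one in the connected case.

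\emph{Step 4: $u$ is constant along a component.}
Let $\theta,\theta'$ be in the same class. Join $a(\theta)$ to $a(\theta')$ by a semialgebraic path $a_s\in\mathcal A$, $0\le s\le1$. The path is bounded, so $a_sT(x)\in\mathcal U$ for all $s$ and all $x$ in some neighborhood of $x_0$.

Consider one of the finitely many open intervals on which $a_s$ is analytic. For each $s$ in it, $h(a_sT(x))$ vanishes on a ball of radius $1/j(s)$ around $x_0$, with $j(s)$ an integer. One value of $j$ serves uncountably many $s$, and by analyticity in $s$ it serves the whole interval. By continuity, there is a neighborhood of $x_0$ on which $a_sT(x)\in\Gamma$ for all $s\in[0,1]$.

Fix $x$ in this neighborhood and write $a_sT(x)=(z_s,c_s)$. Both $u(z_s)$ and $\ln u(z_s)=c_s-v(z_s)$ are continuous semialgebraic functions of $s$. If $u(z_s)$ were not constant, the graph of the logarithm over an interval would be semialgebraic, which is false. Therefore $u(z_0)=u(z_1)$, that is, $J(\alpha_{\theta,x})=J(\alpha_{\theta',x})$ for the normalized maps.
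\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Write $P=V^{-1}$. By Proposition~\ref{prop:rank}, finite memory is equivalent to $r<\infty$, and $k(N)\ge N$ otherwise. The condition $r<\infty$ says that the coefficients of the quadratic polynomial $\ell_\theta(x,\cdot)$ have finite rank.

\emph{(i) implies (iii).}
The coefficients $P$ and $P\mu$ have finite rank, and so does $w_\theta(x)=|P_\theta(x)|$. The fields
\[
 w_\theta\nabla w_{\theta'}-w_{\theta'}\nabla w_\theta,\qquad\theta,\theta'\in\Theta,
\]
defined almost everywhere on $\X$, therefore span a finite-dimensional space $E$. Let $E_x$ be the subspace of fields that vanish almost everywhere near $x$. Since $\bigcap_xE_x=\{0\}$, there are finitely many points with $E_{x_1}\cap\dots\cap E_{x_j}=\{0\}$.

Apply Lemma~\ref{lem:pin} at each $x_i$, with $e^q$ the standard normal density and $\alpha_{\theta,x}(y)=P_\theta(x)^{1/2}(y-\mu_\theta(x))$. Here $J(\alpha_{\theta,x})^2=w_\theta(x)$. Intersecting the resulting partitions gives finitely many classes. For $\theta,\theta'$ in one class, $w_{\theta'}/w_\theta$ is constant near every $x_i$, so the corresponding field is zero. The ratio then has zero gradient almost everywhere, and is constant on $\X$.

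Thus only finitely many volume profiles occur, and $|V_\theta(x)|$ has finite rank. So do $V=|V|\operatorname{adj}P$ and $\mu=V(P\mu)$.

\emph{(iii) implies (ii).}
The function $|V|^{-1}$ has finite rank, and $P=|V|^{-1}\operatorname{adj}V$.

\emph{(ii) implies (i).}
Almost everywhere, $\partial_i\ln|V_\theta|=\tr(P_\theta\,\partial_iV_\theta)$. These gradients span a finite-dimensional space, and they determine $\ln|V_\theta|$ up to a constant. Hence $\ln|V|$ has finite rank. So do $P$, $P\mu$ and $\mu^\top P\mu$, which gives $r<\infty$.

Finally, in a connected model $|V_\theta(x)|/|V_\theta(x_0)|$ is continuous in $\theta$ and takes finitely many values. It is therefore independent of $\theta$, which is \eqref{eq:factor}.
\end{proof}

\subsection{Corollary~\ref{cor:diag}}

\begin{proof}
The mean has finite rank, so $\mu_\theta(x)=A(\theta)\phi(x)$. In the first case, \eqref{eq:factor} reads $s_\theta(x)^p|V(\theta)|=a(\theta)\sigma^{2p}(x)$, so $s_\theta$ is proportional to $\sigma^2$. In the second case, each coordinate of $y$ defines a connected scalar model that satisfies condition (ii) of Theorem~\ref{thm:char}. Apply \eqref{eq:factor} to that model.
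\end{proof}

\subsection{Theorem~\ref{thm:shape}}

\begin{lemma}\label{lem:chart}
Let $P\succ0$ have determinant one, and suppose that its leading principal minors of orders $1,\dots,p-1$ exceed $\kappa^2$. Then $P=(LU\Lambda)^\top LU\Lambda$, where $L$ is unit lower bidiagonal, $U$ is unit upper triangular, and both depend continuously on $P$.
\end{lemma}

\begin{proof}
The leading minors $\Delta_j$ of $P'=\Lambda^{-1}P\Lambda^{-1}$ satisfy $\Delta_j>1$ for $1\le j<p$, and $\Delta_0=\Delta_p=1$. Let $l_j=L_{j+1,j}$. By the Cauchy--Binet formula, the leading minors $D_j$ of $L^\top L$ satisfy
\[
 D_0=D_p=1,\qquad D_j=1+l_j^2D_{j-1}\quad(1\le j<p).
\]
Choose $l_j=\sqrt{(\Delta_j-1)/\Delta_{j-1}}$, so that $D_j=\Delta_j$ for all $j$. The triangular factorizations $P'=U_1^\top DU_1$ and $L^\top L=U_2^\top DU_2$, with $U_1,U_2$ unit upper triangular, then have the same diagonal factor $D=\operatorname{diag}(\Delta_j/\Delta_{j-1})$. Take $U=U_2^{-1}U_1$.
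\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
1. Since $|W|=1$, up to a term free of $\theta$ we have
\[
 \ell_\theta(x,y)=\frac p2\ln\tau-\frac{\tau}{2\sigma^2(x)}\|W(x)y-A\phi(x)\|^2 .
\]
The residual is a linear function of $\psi=(\phi,\phi\otimes\phi\otimes y)$, with coefficients that depend only on $\theta$.

2. Suppose that $|V_\theta(x)|=(c\sigma^2(x))^p$. Dropping the term of the means and applying the inequality of arithmetic and geometric means gives, at each input,
\[
 \KL\ge\frac12\left(\tr(V_\theta^{-1}V_*)-p-\ln|V_\theta^{-1}V_*|\right)\ge\frac p2\left(\frac\rho c-1-\ln\frac\rho c\right).
\]
The integral of the last expression is smallest at $c=\int\rho\,d\nu$, where it equals $R_\sigma$. For this $c$, equality holds when $\mu_\theta=\mu_*$ and $V_\theta=cV_*/\rho$.

3. The matrices $P(x)=|V_*(x)|^{1/p}V_*(x)^{-1}$ have determinant one. On the compact support of $\nu$, they satisfy the hypothesis of Lemma~\ref{lem:chart} if $\kappa$ is small. We obtain continuous $L_*$ and $U_*$ such that $W_*=L_*U_*\Lambda$ satisfies $W_*^\top W_*=P$. Taking $\tau=1/c$, $W=W_*$ and $A\phi=W_*\mu_*$ would give the equality case above. Approximate the free entries of $L_*$ and $U_*$, and the entries of $W_*\mu_*$, uniformly by finite combinations of features. The resulting means and covariances converge uniformly, so $R(\theta)$ tends to $R_\sigma$.

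4. We use the standard argument of \citet{barron}. The function $R$ is continuous, so $\sup_BR<R_\sigma+\delta$ on some ball $B$, which has positive mass under the prior $\pi$. By the chain rule, the sum of the first $N$ predictive risks is the divergence between the law of the data and the Bayes mixture. Restricting the mixture to $B$ and applying Jensen's inequality bounds this sum by $N\sup_BR-\ln\pi(B)$.
\end{proof}

\subsection{Theorem~\ref{thm:concave}}

The proof reduces the problem to a model with a transitive group of symmetries, and then bounds the dimension of that group. The normalization in Step 2 follows the idea of the compactness theorem of \citet{benzecri} for convex domains.

\begin{proof}
Write $P(\theta)=V_\theta(x)^{-1}$, and assume for the moment only that $\ell_\theta(x,y)$ is a polynomial in $\theta$. Its coefficients in $y$ are then polynomials in $\theta$. So $P$ and $P\mu$ are polynomial, and $\ln|P|$ is a rational function. The logarithm of a nonconstant polynomial is not rational, so $|P|$ is constant. Hence $\ell_\theta(x,y)$ is bounded above. If its degree is less than four, it is therefore a concave quadratic.

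Now assume concavity, and rescale $y$ so that $|P|=1$. For every $e\in\R^p$, the function $e^\top P(\theta)e=\lim_{t\to\infty}-2t^{-2}\ell_\theta(x,te)$ is convex in $\theta$.

\emph{Step 1: reduction to injective maps.}
The directions $v$ with $\partial_vP\equiv0$ form a subspace. Restricting $P$ to a complement does not change its image, so we may assume that this subspace is zero and that $m\ge1$. It suffices to prove $m\le p(p-1)/2$.

Let $\mathcal S$ be the set of polynomial maps $Q$ on $\R^m$, of degree at most $\deg P$, such that $Q\succ0$, $|Q|=1$, every $e^\top Qe$ is convex, and $\partial_vQ\not\equiv0$ for $v\ne0$. This set is not empty. For $Q\in\mathcal S$ and $\theta_0\in\R^m$, put
\[
 f(\theta)=\tr\big(Q(\theta_0)^{-1}Q(\theta)\big)-p .
\]
This is a nonnegative convex polynomial. It vanishes exactly where $Q(\theta)=Q(\theta_0)$.

Its sublevel sets are compact. Otherwise, by convexity, there is $v\ne0$ such that $f$ is nonincreasing along every line of direction $v$. As a nonnegative polynomial, $f$ is constant on these lines. Then $Q$ is bounded on them, hence constant, which is excluded.

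It follows that $Q$ is proper. It is also injective: if $f(\theta)=0$ with $\theta\ne\theta_0$, then $f$ vanishes on a segment and thus on a whole line.

\emph{Step 2: a compact set of normal forms.}
The group $\mathbb G=\operatorname{Aff}(\R^m)\times\operatorname{SL}_p(\R)$ acts linearly on polynomial maps by
\[
 \big(Q\cdot(\alpha,M)\big)(s)=M^\top Q(\alpha(s))M,
\]
and preserves $\mathcal S$. Let $\mathcal K$ be the set of $Q\in\mathcal S$ such that $Q(0)=I_p$ and
\[
 \tr Q(s)\le p+1\ \text{ for }\|s\|\le1,\qquad
 \tr Q(s)+\tr Q(-s)\ge2p+1\ \text{ for }\|s\|=\sqrt m .
\]
The first inequality bounds the coefficients of $Q$. The second ensures that a limit of such maps is not constant in any direction. The other conditions pass to the limit, so $\mathcal K$ is compact.

For every $Q\in\mathcal S$ and $\theta_0$, there is $(\alpha,M)\in\mathbb G$ with $\alpha(0)=\theta_0$ and $Q\cdot(\alpha,M)\in\mathcal K$. Indeed, $\{s:f(\theta_0+s)+f(\theta_0-s)\le1\}$ is a symmetric convex body. By John's theorem, it lies between the images of the balls of radii $1$ and $\sqrt m$ under some invertible linear map $T$. Take $\alpha(s)=\theta_0+Ts$ and $M=Q(\theta_0)^{-1/2}$.

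\emph{Step 3: a map with a large stabilizer.}
Choose $Q\in\mathcal S$ whose orbit $\mathcal O$ has the least dimension, and let $\mathbb H$ be its stabilizer. The set $\overline{\mathcal O}\setminus\mathcal O$ is invariant and has smaller dimension by F1, so it does not meet $\mathcal S$. Hence $\mathcal O\cap\mathcal K$ is compact. The orbit map is open by F2, so there is a compact set $C\subset\mathbb G$ with $\mathcal O\cap\mathcal K\subset Q\cdot C$.

Let $\mathbb G$ act on $\R^m$ through its first factor. The element $(\alpha,M)$ that Step 2 attaches to $\theta_0$ belongs to $\mathbb HC$. Since $\alpha(0)=\theta_0$ is arbitrary, the translates under $\mathbb H$ of the compact set $C(0)$ cover $\R^m$.

The action of $\mathbb H$ on $\R^m$ is proper. To see this, recall that its elements satisfy
\begin{equation}\label{eq:stab}
 M^\top Q(\alpha(s))M=Q(s)\qquad\text{for all }s.
\end{equation}
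If some $s$ and $\alpha(s)$ stay in a compact set, then \eqref{eq:stab} bounds $M$ and $M^{-1}$. Then $Q\circ\alpha$ and $Q\circ\alpha^{-1}$ are bounded on the unit ball, and the properness of $Q$ bounds $\alpha$ and $\alpha^{-1}$.

\emph{Step 4: the dimension count.}
Write $\mathbb H=\mathbb U\mathbb L$ as in F3. The affine action of $\mathbb L$ is a linear action on $\R^{m+1}$ that preserves the last coordinate. By complete reducibility, the hyperplane $\R^m\times\{0\}$ has an invariant complement. Thus $\mathbb L$ fixes a point of the affine space $\R^m$, and it is compact by properness.

So $\mathbb U$ acts properly on $\R^m$ with compact quotient. It acts freely, since it has no nontrivial compact subgroup. The projection $\R^m\to\R^m/\mathbb U$ is a fiber bundle with contractible total space and fiber. Its base is therefore a contractible compact manifold without boundary. Such a manifold is a point, since its top homology modulo $2$ is nonzero. Hence $\dim\mathbb U=m$.

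By \eqref{eq:stab} and the injectivity of $Q$, the representation $(\alpha,M)\mapsto M$ is injective on $\mathbb H$. By F3, it maps $\mathbb U$ into the unit upper triangular matrices in some basis. Therefore $m\le p(p-1)/2$.

Finally, for $L=\Lambda=I_p$ the precision in \eqref{eq:quartic} is $\tau\sigma^{-2}U^\top U$. The map $U\mapsto U^\top U$ is injective on unit upper triangular matrices, so the bound is attained.
\end{proof}

\subsection{Theorem~\ref{thm:noise}}

\begin{proof}
The proof of Proposition~\ref{prop:rank} applies unchanged, so $r<\infty$. Let $q$ be $\ln g$ composed with a suitable fixed affine map. By the assumption at $x_*$, the functions $y\mapsto q(\lambda y+b)$, for $(\lambda,b)$ near $(1,0)$, lie in a finite-dimensional space $E$.

This space is closed in the space of distributions. Differentiating in $(\lambda,b)$ at $(1,0)$ shows that it contains $\mathcal E^j\partial^\beta q$ for all $j$ and $\beta$, where $\mathcal E=y^\top\nabla$. These distributions span a finite-dimensional space $E'$. Because $\partial_i\mathcal E=(\mathcal E+1)\partial_i$, the space $E'$ is invariant under $\mathcal E$ and every $\partial_i$.

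On $E'$ we have $j\partial_i^j=\partial_i^j\mathcal E-\mathcal E\partial_i^j$, so all positive powers of $\partial_i$ have trace zero. Each $\partial_i$ is therefore nilpotent on $E'$. Hence $q$ and $\ln g$ are polynomials.

Now apply Lemma~\ref{lem:pin} to $\ln g$, with $\alpha_{\theta,x}(y)=B_\theta(x)^{-1}(y-\mu_\theta(x))$. For all $\theta,\theta'$, the ratio $|\det B_\theta(x)|/|\det B_{\theta'}(x)|$ is locally constant in $x$. It is constant because $\X$ is connected.
\end{proof}

\subsection{Theorem~\ref{thm:general}}

The first implication below is an affine version of the bend-and-break argument of \citet{mori}, carried out by rescaling as in \citet{zalcman}. The second adapts the construction of analytic discs of \citet{bishop}.

\begin{proof}
Finite memory is equivalent to $z\circ f$ having finite rank. Indeed, finite rank provides finitely many sufficient sums. If the rank is infinite, the independence of the components of $t$ gives an output $y_0$ for which $z(f(\theta,x))^\top t(y_0)$ has infinite rank. The proof of Proposition~\ref{prop:rank} then applies with all outputs equal to $y_0$.

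Near any point of $\Xi$, the map $z$ extends to a holomorphic embedding. We write $h=0$ for local holomorphic equations of its image. Clearly (c) implies (a).

\emph{(a) implies (b).}
An analytic map on $\Theta$ has its largest rank on a dense open set. So there are an input $x_0$ and a nonempty open set $\Theta'$ on which $\theta\mapsto f(\theta,x_0)$ has rank $n$ and $\theta\mapsto f(\theta,\cdot)$ has rank greater than $n$. Fix $\theta_1\in\Theta'$ and put $\xi=f(\theta_1,x_0)$. These points $\xi$ fill an open set, so it suffices to find a polynomial curve through each of them.

Some vector $v$ tangent at $\theta_1$ to the fiber $\{\theta:f(\theta,x_0)=\xi\}$ satisfies $\partial_vf(\theta_1,\cdot)\not\equiv0$. By analyticity, this derivative is nonzero at some $x_1$ in a ball around $x_0$ contained in $\X$. As $\theta$ ranges over the fiber, we therefore obtain infinitely many distinct germs at $s=0$ of
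\[
 s\mapsto z\big(f(\theta,x_0+s(x_1-x_0))\big)-z(\xi).
\]
Their components lie in a finite-dimensional space of germs vanishing at $0$. Choose a basis $e_i(s)=s^{j_i}+O(s^{j_i+1})$ of this space, with distinct orders $j_i\ge1$.

Consider the tuples of vectors $a_i\in\C^k$ such that
\[
 h\Big(z(\xi)+\sum_ia_ie_i(s)\Big)=0
\]
as a power series in $s$. Each Taylor coefficient is a polynomial in the $a_i$, so these tuples form an algebraic set. It is infinite, hence unbounded by F5.

Along a sequence of solutions tending to infinity, define $\eta>0$ by $\max_i\|a_i\|\eta^{j_i}=1$. Then $\eta\to0$. Along a subsequence, $\sum_ia_ie_i(\eta s)$ converges coefficientwise to a nonzero polynomial $\sum_i\beta_is^{j_i}$. The equation passes to the limit, and gives a polynomial curve through $\xi$.

\emph{(b) implies (c).}
Shrink the open set in (b) so that one system $h$ applies on it. For $D\ge1$, let $Z_D$ be the set of $(\xi,\beta_1,\dots,\beta_D)$, with $\xi$ in this open set and $\beta_j\in\C^k$ not all zero, such that $h(z(\xi)+\sum_j\beta_js^j)\equiv0$. By F5, it is a countable union of real analytic submanifolds. The projections of the sets $Z_D$ cover the open set. By Sard's theorem, one of these submanifolds projects submersively at some point. This gives a real analytic section $\beta(\xi)$ near a point $\xi_0$.

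Extend the section holomorphically. The equations persist, so there is a holomorphic map $c(\xi,s)$ near $(\xi_0,0)$ with
\begin{equation}\label{eq:family}
 c(\xi,0)=\xi,\qquad z(c(\xi,s))=z(\xi)+\sum_{j=1}^D\beta_j(\xi)s^j .
\end{equation}
Moreover, $c(\xi_0,s)=\xi_0+vs^l+O(s^{l+1})$ for some $l\ge1$ and $v\ne0$.

Let $\mathcal W$ be the Banach algebra of absolutely convergent Fourier series in $x\in\R$. Let $\mathcal W_-$ be the subalgebra with no positive frequency. Fix $K\ge1$ and put $e(x)=\sum_{j=1}^Ke_j\exp(\mathrm ijx)$ with real coefficients $e_j$. For $w\in\mathcal W_-^n$, with constant term $\widehat w(0)$, consider the equations
\begin{equation}\label{eq:disc}
 \operatorname{Im}c(w(x),e(x))=0\ \text{ for all }x,\qquad\operatorname{Re}\widehat w(0)=\xi .
\end{equation}
They hold at $w=\xi=\xi_0$, $e=0$. Their derivative in $w$ at this point is $w\mapsto(\operatorname{Im}w,\operatorname{Re}\widehat w(0))$. This is an isomorphism from $\mathcal W_-^n$ onto the product of the real elements of $\mathcal W^n$ with $\R^n$. By the implicit function theorem, \eqref{eq:disc} has a solution $w$ that is analytic in $\theta=(\xi,e_1,\dots,e_K)$ on a small ball.

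Set $f(\theta,x)=c(w(x),e(x))$, which is real and lies in $\Xi$. By \eqref{eq:family}, $z(f(\theta,\cdot))$ has no frequency above $KD$. Being real, it has none below $-KD$. It is thus a trigonometric polynomial of bounded degree. So $f$ is an analytic model with finite memory. It is full, because $f\equiv\xi$ when $e=0$.

It remains to bound the dimension from below. Take $\xi=\xi_0$ and replace $e$ by $\eta e$, with $\eta$ small. From \eqref{eq:disc} we get $w-\xi_0=O(\eta^l)$, and then $w-\xi_0=\eta^l\,\overline{ve^l}+O(\eta^{l+1})$. Hence
\[
 f=\xi_0+2\eta^l\operatorname{Re}(ve^l)+O(\eta^{l+1}),
\]
and by analyticity this expansion can be differentiated in $e$. At $e(x)=\exp(\mathrm ix)$, the derivative of $\operatorname{Re}(ve^l)$ is
\[
 e'\mapsto l\operatorname{Re}\big(v\exp(\mathrm i(l-1)x)\,e'(x)\big),
\]
which is injective on $\R^K$. For small $\eta\ne0$, the derivative of $f$ in $\theta$ therefore has rank at least $K$. Since $K$ is arbitrary, (c) follows.
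\end{proof}

\end{document}
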